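# EXACT SOLUTION PATHS OF NEARLY LINEAR LENGTH FOR SPARSE DIFFERENTIAL NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nikahd and Motahari showed that the lasso-penalized D-trace estimator of a differential network follows a piecewise linear path that can be traced exactly. Their theorem does not bound the number of pieces. We show that this number can be exponential in the sparsity $c$, even for correlation matrices close to the identity. We then remove the exponential growth by perturbing the penalty weights at random. Under a sparse eigenvalue condition, the exact path of the perturbed problem has an expected number of knots of order $c\sqrt{\min\{c,L\}}$, where $L$ is the logarithmic length of the range of the regularization parameter. The bound does not depend on the dimension, and its worst-case order $c^{3/2}$ is attained. At any prescribed parameter value, an expected $O(c^2)$ further steps give the unperturbed estimator exactly. In the multi-source non-paranormal model with $s$ changed entries and $m$ samples per class, the expected number of knots is $O(s\sqrt{\log m})$.

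*Key words and phrases:* Differential network analysis, D-trace loss, non-paranormal models, randomized lasso, solution path.

## 1. Introduction

A differential network records how the conditional dependencies among $d$ variables change between two conditions. In Gaussian and non-paranormal models, it is the difference of two precision matrices. Zhao et al. (2014) estimated this difference directly, and Yuan et al. (2017) introduced the lasso-penalized D-trace estimator. Its tuning parameter is unknown in practice, so solutions are needed over a whole range of values.

Nikahd and Motahari (2025), hereafter NM, addressed this need by path following, in the tradition of Efron et al. (2004) and Rosset and Zhu (2007). Their Theorem 1 states that the minimizer is unique and piecewise linear over a range of parameters, and that an active-set algorithm produces the pieces. With $c$ active entries, each piece costs $O(cd^2+c^3)$ operations. The running time thus depends on the number $T$ of knots, which the theorem leaves uncontrolled.

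Known results for the ordinary lasso do not fill this gap. Donoho and Tsaig (2008) obtained short paths for noiseless problems under mutual incoherence. Mairal and Yu (2012) built ill-conditioned designs with $p$ variables whose paths have $(3^p+1)/2$ segments. The closest general upper bound that we know is due to Li and Singer (2018). It is polynomial in the ambient dimension and requires independent Gaussian noise in every entry of the design. The D-trace Hessian is built from two $d\times d$ matrices and has no such independence. Moreover, it has order $d^2$ rows, far more than the sparsity.

Related ideas come from other areas. Meinshausen and Bühlmann (2010) used random penalty weights for variable selection. Kelner and Spielman (2006) perturbed the constraints of a linear program by exponential variables and bounded the number of pivots through a perimeter. We adapt their idea to the dual of the penalized problem. The main additional ingredient is a sharp bound on the length of the dual path.

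### 1.1 Our contribution

Regarding computational efficiency, Theorem 1 keeps the uniqueness, the closed form and the exact tracing of NM's Theorem 1. For randomly weighted penalties, it adds a dimension-free bound on $T$. To our knowledge, such a bound is new even for the ordinary lasso, to which the proof also applies. Proposition 1 reduces the cost per step.

Regarding accuracy, Theorem 2 continues the path to the exact unweighted estimator. Neither theorem assumes that the input is in general position. This is useful because rank correlations are discrete and can tie.

Regarding statistical guarantees, Corollary 1 verifies our condition in the multi-source model with bounded eigenvalues. It uses a sample size of order $s^2\log d$, as NM do, and needs no irrepresentability condition.

Regarding sharpness, Theorem 3 shows that no polynomial bound holds for equal weights, so some modification of the path is necessary. Theorem 4 shows that the exponent $3/2$ cannot be lowered.

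Section 2 presents the method and the upper bounds, Section 3 gives the lower bounds, and Section 4 concludes. All proofs are in the Supplementary Materials below.

### 1.2 Notations

For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|$ is the spectral norm. Index sets as subscripts select subvectors and submatrices, and $\circ$ is the entrywise product. For $\Gamma\succeq0$, let $\langle x,y\rangle_\Gamma=x^\top\Gamma y$ and $\|x\|_\Gamma^2=\langle x,x\rangle_\Gamma$. The letter $C$ denotes absolute constants.

## 2. Material and Methods

### 2.1 Problem setting

We observe two collections of datasets, of total sizes $m$ and $m'$. Each dataset becomes centered Gaussian after its own unknown increasing transformations of the coordinates. The latent correlation matrix is $\Sigma$ in the first collection and $\Sigma'$ in the second. With the sign convention of Yuan et al. (2017), the target is $\Delta^*=(\Sigma')^{-1}-\Sigma^{-1}$.

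Given positive semi-definite estimates $\widehat\Sigma$ and $\widehat\Sigma'$, the estimator $\widehat\Delta(\lambda)$ solves

$$
\min_{\Delta=\Delta^\top}\ \tfrac12\operatorname{tr}(\Delta\widehat\Sigma\Delta\widehat\Sigma')-\operatorname{tr}\{\Delta(\widehat\Sigma-\widehat\Sigma')\}+\lambda\|\Delta\|_1. \tag{2.1}
$$

NM minimize over all square matrices. Their objective is convex and invariant under transposition, so a solution of (2.1) also solves their problem.

Index the $p=d(d+1)/2$ pairs $k\le l$ by $j$, and put $B_j=(e_ke_l^\top+e_le_k^\top)/2$. If $\Delta=\sum_jx_jB_j$, then $\|\Delta\|_1=\|x\|_1$ and $\|x\|_2^2/2\le\|\Delta\|_F^2\le\|x\|_2^2$. Define

$$
\Gamma_{ij}=\operatorname{tr}(B_i\widehat\Sigma B_j\widehat\Sigma'),\qquad v_j=\operatorname{tr}\{B_j(\widehat\Sigma-\widehat\Sigma')\}.
$$

Then $\Gamma\succeq0$, and (2.1) is the case $\ell_j\equiv\lambda$ of

$$
\min_{x\in\mathbb R^p}\ \tfrac12x^\top\Gamma x-v^\top x+\sum_j\ell_j|x_j|. \tag{2.2}
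$$

In terms of the residual $g=v-\Gamma x$, a vector $x$ is optimal exactly when

$$
|g_j|\le\ell_j\quad\text{and}\quad g_jx_j=\ell_j|x_j|\qquad\text{for all }j. \tag{2.3}
$$

**Assumption 1.** There are an integer $c\ge1$, a vector $x^\circ$ whose support $S$ has at most $c$ elements, and numbers $\underline\lambda\ge0$ and $0<\phi_-\le\phi_+$ with the following property. Put $\kappa=\phi_+/\phi_-$ and $K=\lceil900\kappa c\rceil$. Then

$$
\|v-\Gamma x^\circ\|_\infty\le\underline\lambda/2,
$$

and $\phi_-\|y\|_2^2\le\|y\|_\Gamma^2\le\phi_+\|y\|_2^2$ for every $y$ with at most $2K$ nonzero entries.

The second requirement is the sparse Riesz condition of Zhang and Huang (2008), and it allows $\Gamma$ to be singular. The vector $x^\circ$ is used only in the analysis. It may represent the true network, or a sparse solution $\widehat\Delta(\lambda)$ with $\underline\lambda=2\lambda$. If both estimates are positive definite, the assumption always holds with $x^\circ=\Gamma^{-1}v$, $c\le p$, $\underline\lambda=0$, and $\kappa$ the condition number of $\Gamma$.

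### 2.2 Proposed algorithm

Fix $\delta\in(0,1]$. Independently of the data, draw independent standard exponential variables $E_1,\dots,E_p$, and set

$$
w_j=1+\delta E_j .
$$

We trace (2.2) with $\ell=\lambda w$. The limiting case $\delta=0$ is the path of NM.

> **Algorithm 1: Path following for an affine penalty $\ell(\tau)$**
>
> **Require:** a starting value of $\tau$, a smaller final value, and the support $\mathcal A$ and signs $\sigma$ of the starting solution.
>
> 1. Form the affine functions $x_{\mathcal A}(\tau)=\Gamma_{\mathcal A,\mathcal A}^{-1}\{v_{\mathcal A}-\sigma\circ\ell_{\mathcal A}(\tau)\}$, $x_{\mathcal A^c}(\tau)=0$ and $g(\tau)=v-\Gamma x(\tau)$.
> 2. Decrease $\tau$ to the next point where one of the inequalities $\sigma_jx_j\ge0$ $(j\in\mathcal A)$ or $|g_j|\le\ell_j$ $(j\notin\mathcal A)$ is tight, or to the final value if that comes first. Record the segment.
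> 3. Stop at the final value. Otherwise, remove the tight index if it is in $\mathcal A$, and add it with the sign of $g_j$ if it is not. Return to step 1.

For $\ell=\lambda w$, we start above $\|v\|_\infty$ with $\mathcal A=\emptyset$. Put $L=1+\log_+(\|v\|_\infty/\underline\lambda)$, with $L=\infty$ if $\underline\lambda=0$. Define

$$
\mathcal G=\{\delta\|E_S\|_2\le2\sqrt c\}.
$$

Markov's inequality and a union bound give $\mathbb P(\mathcal G^c)\le\min\{\delta^2/2,\ ce^{-2/\delta}\}$. In the next two theorems the data are fixed, and only the weights are random.

**Theorem 1.** *Suppose that Assumption 1 holds. Almost surely on $\mathcal G$, there are knots $\infty=\lambda_0>\lambda_1>\dots>\lambda_T>\lambda_{T+1}=\underline\lambda$ such that, for finite $\lambda\in(\lambda_{i+1},\lambda_i]$, problem (2.2) with $\ell=\lambda w$ has the unique minimizer*

$$
x_{\mathcal A_i}=\Gamma_{\mathcal A_i,\mathcal A_i}^{-1}(v_{\mathcal A_i}-\lambda\,\sigma_i\circ w_{\mathcal A_i}),\qquad x_{\mathcal A_i^c}=0. \tag{2.4}
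$$

*Algorithm 1 produces these segments. Each $\mathcal A_i$ has fewer than $K$ elements, and consecutive sets differ in one element. Moreover,*

$$
\mathbb E[T\mid\mathcal G]\le\frac{C\kappa^{3/2}}{\delta}\;c\sqrt{\min\{c,L\}} . \tag{2.5}
$$

**Remark 1.** Reaching $c$ active entries takes at least $c$ steps. For fixed $\kappa$ and $\delta$, the bound exceeds this by a factor $O(\sqrt L)$. In the positive definite case, the entire path over $(0,\infty)$ has $O(\kappa^{3/2}d^3/\delta)$ knots in conditional expectation.

The proof, in Sections S1–S3, has three parts. First, fewer than $K$ coordinates are close to entering at any one time. Second, the memoryless property converts the expected number of knots into the total variation of $g_j/\lambda$ over those coordinates. Third, an energy identity bounds this variation.

The same algorithm can remove the perturbation.

**Theorem 2.** *Suppose that Assumption 1 holds, and fix $\lambda>\underline\lambda$. Starting from (2.4), run Algorithm 1 with $\ell_j(\tau)=\lambda+\tau E_j$ as $\tau$ decreases from $\delta\lambda$ to $0$. Almost surely on $\mathcal G$, it ends at the unique solution $\widehat\Delta(\lambda)$ of (2.1). Its number $T'$ of knots satisfies*

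$$
\mathbb E[T'\mid\mathcal G]\le C\kappa^3c^2 .
$$

The proof is in Section S4. Solving one convex quadratic program in polynomial time is classical. Theorem 2 shows that the path steps themselves suffice, in a number that depends neither on $d$ nor on how close the input is to a tie.

**Proposition 1.** *Under Assumption 1, let $\underline\lambda>0$, let $\kappa$ be bounded, and let $\kappa$ and $c$ be known. Conditionally on $\mathcal G$, the path in Theorem 1 can be computed in an expected $O(c^{3/2}Ld^2+c^3\sqrt L/\delta)$ arithmetic operations.*

For comparison, NM's implementation uses order $c^2d^2$ operations to reach $c$ active entries, even when no entry ever leaves. The proof is in Section S5.

### 2.3 Sample complexity analysis

NM construct a positive semi-definite estimator from pooled Kendall's tau statistics. By their Lemma 1, when its tolerance is $\varepsilon$, it satisfies

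$$
\mathbb P(\|\widehat\Sigma-\Sigma\|_\infty\ge\varepsilon)\le d^2\exp\{-m\varepsilon^2/(32\pi^2)\}. \tag{2.6}
$$

We use it in both classes, with $m_0=\min\{m,m'\}$, $\eta>2$ and $\varepsilon=(32\pi^2\eta\log d/m_0)^{1/2}$.

**Corollary 1.** *Let $\Sigma$ and $\Sigma'$ have eigenvalues in $[1/\omega,\omega]$, and let $\Delta^*$ have $s\ge1$ nonzero entries. There is a constant $C_\omega$ such that, if $m_0\ge C_\omega s^2\eta\log d$, the following holds with probability at least $1-2d^{2-\eta}$ over the data. Assumption 1 is satisfied with $c=s$, $\kappa=8\omega^4$ and $\underline\lambda=(4+6\|\Delta^*\|_1)\varepsilon$, and*

$$
\mathbb E[T\mid\mathcal G]\le C_\omega\,\delta^{-1}s\sqrt{\log m_0},\qquad \mathbb E[T'\mid\mathcal G]\le C_\omega s^2 .
$$

*On $\mathcal G$, for every $\lambda>\underline\lambda$, both the weighted and the unweighted estimator have Frobenius error at most $28\omega^2\sqrt s\,\lambda$.*

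The proof is in Section S5. It also shows that the value of $\lambda$ prescribed in NM's Theorem 2 exceeds $\underline\lambda$. Under their hypotheses, their support and sign guarantees therefore apply unchanged to the output of our Theorem 2.

## 3. Results

This section gives two worst-case constructions.

### 3.1 Equal weights

**Theorem 3.** *Let $\epsilon\in(0,1)$, let $k\ge1$ be an integer, and let $d\ge12k/\epsilon^2$. There are $d\times d$ correlation matrices $\widehat\Sigma,\widehat\Sigma'$ with eigenvalues in $[1-\epsilon,1+\epsilon]$ such that the solution of (2.1) never has more than $12k/\epsilon^2$ nonzero coordinates, while its path has at least $2^k$ segments.*

Taking $\epsilon=1/2$ and $c=48k$ gives $2^{c/48}$ segments with bounded $\kappa$. On this input, any algorithm that lists the path of NM's Theorem 1 takes exponential time. Our bounds for the same input are $O(c^{3/2}/\delta)$ and $O(c^2)$. The proof is in Sections S6 and S7.

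### 3.2 Random weights

**Theorem 4.** *For every sufficiently large power of two $c$, there are correlation matrices with eigenvalues in $[1/8,5]$ that satisfy Assumption 1 with this $c$, with $\underline\lambda=0$ and with $\kappa\le C$, and for which $\delta=1$ gives*

$$
\mathbb E[T\mid\mathcal G]\ge c^{3/2}/C .
$$

The proof is in Sections S6 and S8.

## 4. Conclusions

Sparsity and good conditioning do not prevent the exact D-trace path from being exponentially long. Random penalty weights reduce its expected length to order $c^{3/2}$ in the worst case, and to nearly linear order in the multi-source model. The unweighted estimator can still be obtained exactly at any prescribed parameter value in the range.

We do not claim that the dependence on $\kappa$ and $\delta$, or the exponent in Theorem 2, is optimal. We also do not know whether the sampling noise of Kendall's tau alone makes the unweighted path polynomial in $s$ and $m$.

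## Supplementary Materials

Sections S1–S4 apply to any $\Gamma\succeq0$ and $v$ that satisfy Assumption 1. Write $\xi=v-\Gamma x^\circ$. The Cauchy–Schwarz inequality for $\langle\cdot,\cdot\rangle_\Gamma$ gives

$$
\|(\Gamma y)_J\|_2\le\sqrt{\phi_+}\,\|y\|_\Gamma\qquad\text{for all }y\text{ and }|J|\le K. \tag{S.1}
$$

For $|\mathcal A|\le K$, let $P_{\mathcal A}$ be the $\Gamma$-orthogonal projection onto vectors supported on $\mathcal A$. Thus $(P_{\mathcal A}y)_{\mathcal A}=\Gamma_{\mathcal A,\mathcal A}^{-1}(\Gamma y)_{\mathcal A}$.

Up to a constant, the objective (2.2) equals $\frac12\|x-x^\circ\|_\Gamma^2-\xi^\top x+\sum_j\ell_j|x_j|$. It is therefore coercive when $\min_j\ell_j>\underline\lambda$. Any two minimizers have the same $\Gamma x$, since otherwise their midpoint would be strictly better. Hence $g$ is well defined. These facts remain true if one coordinate is constrained to vanish.

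### S1. Sparsity and uniqueness

The following is a standard type of estimate (Zhang and Huang, 2008; Bickel et al., 2009).

**Lemma 1.** *Let $\lambda>\underline\lambda$, $\min_j\ell_j\ge\lambda$ and $\|\ell_S\|_2\le4\lambda\sqrt c$. Then (2.2) has a unique minimizer $x$, the set $\mathcal C=\{j:|g_j|\ge3\lambda/4\}$ has fewer than $K$ elements, and $\|x-x^\circ\|_\Gamma\le7\lambda\sqrt{c/\phi_-}$.*

*Proof.* Let $x$ be a minimizer and $h=x-x^\circ$, so that $\Gamma h=\xi-g$. By (2.3),

$$
\|h\|_\Gamma^2\le\tfrac92\lambda\sqrt c\,\|h_S\|_2-\tfrac12\lambda\|h_{S^c}\|_1 .
$$

In particular, $\|h_{S^c}\|_1\le9\sqrt c\|h_S\|_2$. Split $S^c$ into blocks of size $K$ in decreasing order of $|h_j|$. The Euclidean norms of the blocks after the first sum to at most $\|h_{S^c}\|_1/\sqrt K$. Applying the lower eigenvalue bound to $S$ together with the first block gives

$$
\|h\|_\Gamma\ge\sqrt{\phi_-}\|h_S\|_2-\sqrt{\phi_+/K}\,\|h_{S^c}\|_1\ge0.7\sqrt{\phi_-}\|h_S\|_2 .
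$$

The two displays yield the bound on $\|h\|_\Gamma$.

For $j\in\mathcal C$ we have $|(\Gamma h)_j|\ge\lambda/4$. If $|\mathcal C|\ge K$, then (S.1) would give $K\le784\kappa c$, which is false. Finally, all minimizers are supported on $\mathcal C$ and share $\Gamma x$. Since $\Gamma_{\mathcal C,\mathcal C}\succ0$, they coincide. ∎

### S2. Counting knots

Both paths have penalties $\ell_j(\tau)=a(\tau)+b(\tau)E_j$ on an open interval $I$:

- For Theorem 1, $a=\tau$, $b=\delta\tau$ and $I=(\underline\lambda,\infty)$.
- For Theorem 2, $a=\lambda$, $b=\tau$ and $I=(0,\delta\lambda)$.

Let $\mathcal G'=\{\delta\|E_S\|_2\le3\sqrt c\}\supseteq\mathcal G$. Since $b\le\delta a$, Lemma 1 applies throughout $I$ on $\mathcal G'$, with $a$ in place of $\lambda$. Define

$$
V=\int_I\sum_j\mathbb 1\{a<|g_j|<\ell_j\}\left|\frac{d}{d\tau}\frac{|g_j|-a}{b}\right|d\tau .
$$

This quantity is unchanged by a monotone change of parameter.

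**Lemma 2.** *Almost surely on $\mathcal G$, the signed support changes at a finite number $N$ of points, one index at a time, and Algorithm 1 follows it correctly. Furthermore,*

$$
\mathbb E[\mathbb 1_{\mathcal G}V]\le\mathbb E[\mathbb 1_{\mathcal G}N]\le2\,\mathbb E[\mathbb 1_{\mathcal G'}V]. \tag{S.2}
$$

*Proof. Step 1: leaving one coordinate out.* The pairs $(\tau,x)$ that satisfy (2.3) form a finite union of polyhedra, closed relative to $I\times\mathbb R^p$. Since $g$ is single valued, it is continuous and piecewise affine with finitely many pieces. The same holds for $x$ on $\mathcal G'$. It also holds for the residual $g^{(j)}$ of the problem constrained by $x_j=0$. Put

$$
\psi_j(\tau)=\frac{|g_j^{(j)}(\tau)|-a(\tau)}{b(\tau)} .
$$

This function does not depend on $E_j$. It is continuous, and on each of finitely many pieces it is constant or strictly monotone.

If $\psi_j\le E_j$, a constrained minimizer satisfies (2.3), so $g=g^{(j)}$. If $\psi_j>E_j$, no minimizer has $x_j=0$. It follows that

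$$
0<\psi_j<E_j\iff a<|g_j|<\ell_j, \tag{S.3}
$$

and on this open set $\psi_j=(|g_j|-a)/b$. On $\mathcal G$, uniqueness shows that $j$ is active exactly when $\psi_j>E_j$.

Call a solution of $\psi_j(\tau)=E_j$ a crossing, and let $N_j$ be the number of crossings. Almost surely, $E_j$ avoids the values of $\psi_j$ at its breakpoints, on its constant pieces and at the starting point. Then $N_j$ is finite, and $\psi_j-E_j$ changes sign at each crossing.

*Step 2: no ties.* Suppose that, on $\mathcal G$, two indices $i\ne j$ cross at the same $\tau$. Let $(\mathcal A,\sigma)$ be the signed support there, so that $i,j\notin\mathcal A$. The affine residual formed in step 1 of Algorithm 1 depends on the weights only through $E_{\mathcal A}$. At $\tau$, it satisfies

$$
\pm g_i(\tau)=a(\tau)+b(\tau)E_i,\qquad \pm g_j(\tau)=a(\tau)+b(\tau)E_j .
$$

Fix $\mathcal A,\sigma,i,j$, the two signs and $E_{\mathcal A}$. For all but at most one value of $E_i$, the first equation has at most one root. The second equation then determines $E_j$. This event has probability zero, and there are finitely many discrete choices.

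Between crossings, the signed support is constant by continuity. An inequality in step 2 of the algorithm is tight exactly at a crossing. Hence the algorithm is correct, and $N=\sum_jN_j$.

*Step 3: the expectation.* Condition on all $E_i$ with $i\ne j$. Write $\mathbb 1_{\mathcal G}(y)$ for the indicator of $\mathcal G$ when $E_j=y$. A change of variables on each monotone piece gives

$$
\mathbb E[\mathbb 1_{\mathcal G}N_j]=\int_I\mathbb 1\{\psi_j>0\}\,\mathbb 1_{\mathcal G}(\psi_j)\,e^{-\psi_j}|\psi_j'|\,d\tau .
$$

For $y>0$,

$$
\mathbb P(E_j>y,\ \mathcal G)\le\mathbb 1_{\mathcal G}(y)e^{-y}\le2\,\mathbb P(E_j>y,\ \mathcal G').
$$

The first inequality holds because lowering $E_j$ preserves $\mathcal G$. For the second, $\mathbb P(y<E_j\le y+1)\ge e^{-y}/2$, and raising $E_j$ by at most one maps $\mathcal G$ into $\mathcal G'$. Insert these bounds, use (S.3), remove the conditioning and sum over $j$. ∎

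### S3. Proof of Theorem 1

Lemmas 1 and 2 give every assertion except (2.5). Since $\mathbb P(\mathcal G)\ge1/2$, it suffices to bound $V$ on $\mathcal G'$.

Let $t=1/\lambda$, and let primes denote derivatives in $t$. Define

$$
z=t(x^\circ-x),\qquad u=tg=\Gamma z+t\xi .
$$

Lemma 1 gives $\|z\|_\Gamma\le7\sqrt{c/\phi_-}$. On a segment with active set $\mathcal A$, formula (2.4) gives $z'=r-\zeta$. Here $r=x^\circ-P_{\mathcal A}x^\circ$, and $\zeta$ is supported on $\mathcal A$ with $\zeta_{\mathcal A}=\Gamma_{\mathcal A,\mathcal A}^{-1}\xi_{\mathcal A}$. Put $\rho=\|r\|_\Gamma$.

All integrals below run over $1/\|v\|_\infty<t<1/\underline\lambda$, since earlier times contribute nothing to $V$. Assumption 1 gives

$$
\int\|\xi\|_\infty\,dt\le\tfrac12,\qquad\int\|\zeta\|_\Gamma\,dt\le\tfrac12\sqrt{K/\phi_-}.
$$

Both integrands vanish if $\underline\lambda=0$. Only indices in $\mathcal C$ contribute to $V$, each at rate $|u_j'|/\delta$. By (S.1),

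$$
\delta V\le\sqrt{K\phi_+}\int\rho\,dt+K\sqrt\kappa . \tag{S.4}
$$

The vector $r$ is $\Gamma$-orthogonal to both $x$ and $P_{\mathcal A}x^\circ$. Therefore $\langle z,r\rangle_\Gamma=t\rho^2$, which gives the energy identity

$$
\tfrac12\big(\|z\|_\Gamma^2\big)'=t\rho^2-\langle z,\zeta\rangle_\Gamma .
$$

Since $z$ is continuous across knots, integration yields

$$
\int t\rho^2\,dt\le\frac{49c}{2\phi_-}+\frac{7\sqrt{cK}}{2\phi_-}\le\frac{C\sqrt\kappa\,c}{\phi_-}. \tag{S.5}
$$

We now bound $\int\rho\,dt$ in two ways. First, $\int dt/t\le L$, so (S.5) and Cauchy–Schwarz give

$$
\int\rho\,dt\le C\sqrt{\kappa cL/\phi_-}.
$$

For the second bound, note that $r$ is supported on $\mathcal A\cup S$ and agrees with $x^\circ$ outside $\mathcal A$. It also has the smallest $\Gamma$-norm among vectors that agree with $x^\circ$ there. Hence

$$
\sqrt{\phi_-}\,\|x^\circ_{\mathcal A^c}\|_2\le\rho\le\sqrt{\phi_+}\,\|x^\circ_{\mathcal A^c}\|_2 .
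$$

If $t\rho\ge\phi_-^{-1/2}$, then $\rho\le\sqrt{\phi_-}\,t\rho^2$. Otherwise $t|x_j^\circ|<1/\phi_-$ for every $j\notin\mathcal A$. In both cases,

$$
\rho\le\sqrt{\phi_-}\,t\rho^2+\sqrt{\phi_+}\sum_{j\in S}|x_j^\circ|\,\mathbb 1\{t|x_j^\circ|<1/\phi_-\}.
$$

Each term of the sum integrates to at most $1/\phi_-$, whatever the size of $x_j^\circ$. With (S.5), this gives $\int\rho\,dt\le Cc\sqrt{\kappa/\phi_-}$. Substituting the smaller of the two bounds into (S.4) and applying (S.2) proves (2.5). ∎

### S4. Proof of Theorem 2

Correctness for $\tau>0$ follows from Lemma 2. The last segment satisfies (2.3) at $\tau=0$ by continuity, and Lemma 1 gives uniqueness there. We bound $V$ on $\mathcal G'$ by a proximity argument in the spirit of Tardos (1986).

Let $x^\star,g^\star,\mathcal C^\star$ belong to the unweighted problem, and let $S^\star$ be the support of $x^\star$. These objects are not random, and $|S^\star|\le|\mathcal C^\star|<K$. Put $t=1/\tau$, $z=t(x^\star-x)$ and $Y=\|E_{S^\star}\|_2$. By (2.3),

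$$
\|x^\star-x\|_\Gamma^2=(g-g^\star)^\top(x^\star-x)\le\tau\sum_jE_j(|x_j^\star|-|x_j|)\le\tau Y\|x^\star-x\|_2 .
$$

Since $z$ has at most $2K$ nonzero entries, $\|z\|_2\le Y/\phi_-$ and $\|z\|_\Gamma\le Y/\sqrt{\phi_-}$.

Let $J=\{j:|g_j|\ge\lambda\}$, so that $\mathcal A\subseteq J$ and $|J|<K$. For $j\in J$, put $\sigma_j=\operatorname{sign}(g_j)$ and $\chi_j=\lambda-\sigma_jg_j^\star\in[0,2\lambda]$. Then

$$
0\le t(|g_j|-\lambda)=\sigma_j(\Gamma z)_j-t\chi_j . \tag{S.6}
$$

By (S.1), this implies $t\|\chi_J\|_2\le\sqrt\kappa\,Y$.

For $j\in\mathcal A$, expression (S.6) equals the constant $E_j$, so $\sigma_j(\Gamma z')_j=\chi_j$. Outside $\mathcal A$, we have $z_j'=x_j^\star$. Splitting $z'$ with $P_{\mathcal A}$ therefore gives

$$
\|z'\|_\Gamma\le\|\chi_{\mathcal A}\|_2/\sqrt{\phi_-}+\sqrt{\phi_+}\,\|x^\star_{\mathcal A^c}\|_2 .
$$

Differentiating (S.6) and using (S.1), we obtain

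$$
V\le\sqrt K\int\Big(\phi_+\|x^\star_{\mathcal A^c}\|_2+2\sqrt\kappa\,\|\chi_J\|_2\Big)dt .
$$

There are three contributions to bound.

- If $j\notin\mathcal A$, then $t|x_j^\star|=|z_j|\le Y/\phi_-$. Summing over $S^\star$ gives $\int\|x^\star_{\mathcal A^c}\|_2\,dt\le KY/\phi_-$.
- If $\chi_j<\lambda/4$, then $j\in\mathcal C^\star$ and $\chi_j=\lambda-|g_j^\star|$ is a fixed number. Since $t\chi_j\le\sqrt\kappa Y$, these entries contribute at most $K\sqrt\kappa Y$ to $\int\|\chi_J\|_2\,dt$.
- Entries with $\chi_j\ge\lambda/4$ occur only when $t\le4\sqrt\kappa Y/\lambda$. Their norm is at most $2\lambda\sqrt K$, so they contribute at most $8\sqrt{K\kappa}\,Y$.

Thus $V\le C\kappa K^{3/2}Y$ on $\mathcal G'$. Since $\mathbb EY\le\sqrt{2K}$, inequality (S.2) gives $\mathbb E[T'\mid\mathcal G]\le C\kappa K^2\le C\kappa^3c^2$. ∎

### S5. Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* We use safe screening, an idea due to El Ghaoui et al. (2012). For an active index $j$, we have $|\{\Gamma(x-x^\circ)\}_j|\ge\lambda w_j/2$. Lemma 1 and (S.1) then give $\|w_{\mathcal A}\|_2\le14\sqrt{\kappa c}$. By (2.4) and (S.1), every residual satisfies $|dg_j/d\lambda|\le14\kappa\sqrt c$.

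Consequently, an index outside $\mathcal C$ at $\lambda$ remains inactive on $[(1-\gamma)\lambda,\lambda]$, where $\gamma=1/(60\kappa\sqrt c)$. It suffices to compute the full residual at $O(\sqrt c\,L)$ values of $\lambda$, each at cost $O(Kd^2)$. Between these values, Algorithm 1 runs on fewer than $K$ coordinates. Each step then costs $O(K^2)$ with rank-one updates of the inverse. Now apply (2.5). ∎

*Proof of Corollary 1.* By (2.6), both estimates have entrywise error at most $\varepsilon\le1$ with the stated probability. Let $\Gamma^*$ and $v^*$ be the population versions of $\Gamma$ and $v$. Let $x^\circ$ represent $\Delta^*$, so that $\Gamma^*x^\circ=v^*$.

Each $\Gamma_{ij}$ is an average of products of an entry of $\widehat\Sigma$ and an entry of $\widehat\Sigma'$. Hence $\|\Gamma-\Gamma^*\|_\infty\le3\varepsilon$ and $\|\xi\|_\infty\le(2+3\|\Delta^*\|_1)\varepsilon$.

The spectrum of $\Gamma^*$ lies in $[\omega^{-2}/2,\omega^2]$. For large $C_\omega$, we have $6K\varepsilon\le\omega^{-2}/4$, so Assumption 1 holds with $\phi_-=\omega^{-2}/4$ and $\phi_+=2\omega^2$. Also $\|v\|_\infty\le4$, which gives $L\le1+\log(1/\varepsilon)\le C\log m_0$. Theorems 1 and 2 now give the step bounds. Lemma 1 gives $\|x-x^\circ\|_2\le7\lambda\sqrt s/\phi_-$, which is the error bound.

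Finally, NM prescribe a value $\lambda\ge24s\kappa_\Gamma\varepsilon$. Here $\kappa_\Gamma$ is the largest absolute row sum of the inverse of the block of $(\Sigma\otimes\Sigma'+\Sigma'\otimes\Sigma)/2$ indexed by the support of $\Delta^*$. That block has unit diagonal, so $\kappa_\Gamma\ge1$. The population equation gives $\|\Delta^*\|_\infty\le2\kappa_\Gamma$. Hence $\underline\lambda\le16s\kappa_\Gamma\varepsilon<\lambda$. ∎

### S6. Embedding a lasso path

**Lemma 3.** *Let $Q\succ0$ have unit diagonal, let $q^\top Q^{-1}q<1$, and put*

$$
\widehat\Sigma=\begin{pmatrix}1&q^\top\\q&Q\end{pmatrix},\qquad\widehat\Sigma'=\begin{pmatrix}1&-q^\top\\-q&Q\end{pmatrix}.
$$

*For any positive weights, the D-trace path is supported on the off-diagonal entries of the first row and column. It has the same sequence of signed supports as (2.2) with $(\Gamma,v)=(Q,q)$ and the corresponding weights.*

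*Proof.* Both matrices are positive definite, so the minimizer is unique. With $U=\operatorname{diag}(-1,1,\dots,1)$, the objective is invariant under $\Delta\mapsto-U\Delta U$. This proves the claim about the support. On the remaining coordinates, the objective is

$$
\tfrac14x^\top(Q-qq^\top)x-2q^\top x+\lambda\sum_jw_j|x_j| .
$$

Let $y$ solve the $(Q,q)$ problem at $\lambda'$. Then $y^\top Qy\le q^\top y$, so $0\le q^\top y\le q^\top Q^{-1}q<1$. Put $\theta=2/(1-q^\top y)$. At $x=2\theta y$, the residual of the displayed objective is $\theta(q-Qy)$. Thus $x$ is optimal at $\lambda=\theta\lambda'$.

The map $\lambda'\mapsto\lambda$ is continuous. It is injective because $\lambda$ determines $x$, and hence $\theta=2+q^\top x/2$. Since $\theta$ is bounded above and away from zero, the map is an increasing bijection of $(0,\infty)$. ∎

Multiplying $q$ by a positive number only rescales the $(Q,q)$ path. We may therefore shrink $q$ until the lemma applies and the eigenvalues of both matrices are as close as desired to those of $\operatorname{diag}(1,Q)$.

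### S7. Proof of Theorem 3

We embed an iterated tent map, a familiar source of exponentially many linear pieces (Telgarsky, 2016). For $\lambda\in[1,2]$, set

$$
f_1=2\lambda-3,\qquad y_j=\max\{f_j,0\},\qquad f_{j+1}=4y_j-2f_j-1=2|f_j|-1 .
$$

On each of the $2^k$ open dyadic subintervals of $[1,2]$, the numbers $f_1,\dots,f_k$ are nonzero. Different subintervals give different sign patterns.

Expanding the recursion gives $f=\alpha_0+\lambda\alpha_1+Wy$, where $W$ is strictly lower triangular. Thus $y$ solves

$$
y\ge0,\qquad(I-W)y-\alpha_0-\lambda\alpha_1\ge0, \tag{S.7}
$$

and in each coordinate exactly one of the two inequalities is an equality.

Let $n=\lceil9k/\epsilon^2\rceil$, $\nu=1-1/n$ and $D=\operatorname{diag}(\gamma,\dots,\gamma^k)$ for a small $\gamma>0$. Define

$$
\beta=\mathbf 1+\nu D\alpha_1,\qquad M=\operatorname{diag}(1-\beta_j^2/n)-\nu(DWD^{-1}+D^{-1}W^\top D).
$$

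The matrix $M$ is symmetric. As $\gamma\to0$, we have $M\to\nu I$ and $D^{-1}MD\to\nu(I-W)$.

Every principal submatrix of $I-W$ is invertible, and strict inequalities survive small perturbations. Hence, for small $\gamma$, each of the $2^k$ supports in (S.7) occurs on an open interval of $\lambda$ for a solution of

$$
\tilde y\ge0,\qquad r=M\tilde y-\nu D(\alpha_0+\lambda\alpha_1)\ge0,\qquad r\circ\tilde y=0 .
$$

Here $D^{-1}\tilde y$ is close to $y$, so both $\tilde y$ and $r$ are $O(\gamma)$.

Now put $B=\mathbf 1_n\beta^\top/n$ and

$$
Q=\begin{pmatrix}I_n&B\\B^\top&M+B^\top B\end{pmatrix},\qquad q=\begin{pmatrix}3\mathbf 1_n\\3\beta+\nu D\alpha_0\end{pmatrix},\qquad x=\begin{pmatrix}(3-\lambda)\mathbf 1_n-B\tilde y\\\tilde y\end{pmatrix}.
$$

Direct multiplication gives $q-Qx=(\lambda\mathbf 1_n,\ \lambda\mathbf 1_k-r)$. For small $\gamma$, the first block of $x$ is positive and $0\le r_j\le1$. So $x$ satisfies (2.3) with equal weights. The path therefore has $2^k$ different supports on open intervals, and hence at least $2^k$ segments.

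The matrix $Q$ has unit diagonal, and

$$
\limsup_{\gamma\to0}\|Q-I\|\le\sqrt{k/n}+k/n<\epsilon/2 .
$$

Also $n+k+1\le12k/\epsilon^2$. Pad $Q$ with an identity block and $q$ with zeros, shrink $q$, and apply Lemma 3. ∎

### S8. Proof of Theorem 4

*Construction.* Let $n=c/2$ and $\epsilon=1/20$, and let $H$ be an $n\times n$ Hadamard matrix. Put

$$
B=\big[\,\mathbf 1\mathbf 1^\top/n,\ \ \epsilon H/\sqrt n\,\big],\qquad\nu=1-1/n-\epsilon^2,\qquad Q=\begin{pmatrix}I_{2n}&B^\top\\B&BB^\top+\nu I_n\end{pmatrix}.
$$

The coordinates form three blocks of size $n$. Let $\mathcal D$ denote the first two blocks and $\mathcal P$ the third. The matrix $Q$ has unit diagonal, and

$$
u^\top Q^{-1}u=\|u_{\mathcal D}\|_2^2+\nu^{-1}\|u_{\mathcal P}-Bu_{\mathcal D}\|_2^2 .
$$

Since $\|B\|^2\le2$ and $\nu\ge1/2$, the spectrum of $Q$ lies in $[1/7,4]$.

Let $x^\circ$ equal $1$ on the first block, $\sigma_ln^{-2l}$ at the $l$th coordinate of the second, and $0$ on the third. The signs $\sigma_l$ will be chosen below. With $q=Qx^\circ$, the pair $(Q,q)$ satisfies Assumption 1 with $\underline\lambda=0$. By Lemma 2, it suffices to bound $V$ from below.

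*The dual path.* Put $t=1/\lambda$ and $u=tg$. By (2.3), $u$ minimizes $\frac12u^\top Q^{-1}u-t\,u^\top x^\circ$ over the box $|u_j|\le w_j$. Write $h=Bu_{\mathcal D}$, and let clip denote coordinatewise projection onto the box. Then

$$
u_{\mathcal P}=\operatorname{clip}(h),\qquad u_{\mathcal D}=\operatorname{clip}\{tx^\circ_{\mathcal D}-\nu^{-1}B^\top(h-u_{\mathcal P})\}. \tag{S.8}
$$

Let $\mathcal E$ be the event that the following three conditions hold:

- Each block has $\sum_jw_j^2\le6n$.
- The mean weight $\bar w$ of the first block lies in $[7/4,9/4]$.
- At least $n/8$ weights in $\mathcal P$ exceed $3$.

We have $\mathbb Ew_j=2$, $\mathbb Ew_j^2=5$ and $\mathbb P(w_j>3)=e^{-2}>1/8$. So $\mathbb P(\mathcal E\cap\mathcal G)\ge1/3$ for large $n$. Work on this event.

All weights, and the term $\nu^{-1}B^\top(h-u_{\mathcal P})$, are $O(\sqrt n)$. Hence a coordinate with $t|x_j^\circ|\ge n$ has $u_j=\operatorname{sign}(x_j^\circ)w_j$. Put $t_l=n^{2l+1}$. From time $t_l$ on, the first block and the first $l$ coordinates of the second block are fixed in this way.

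For $t\ge t_0$, we have $\|h-\bar w\mathbf 1\|_2^2\le6\epsilon^2n$. At most $24\epsilon^2n\le n/16$ coordinates of $h$ therefore differ from $\bar w$ by $1/2$ or more. So at every such time, at least $n/16$ indices $j\in\mathcal P$ satisfy $1<h_j<w_j$. Each contributes $|h_j'|$ to the integrand of $V$.

*One time interval.* Fix $l\in\{1,\dots,n\}$, and let the subscripts $l$ and $>l$ refer to the second block. On $(t_{l-1},t_l)$, write

$$
h'=\epsilon u_l'H_{:,l}/\sqrt n+e .
$$

Both clip and the identity minus clip are $1$-Lipschitz in each coordinate. So (S.8) gives

$$
\|e\|_2=\epsilon\|u'_{>l}\|_2\le\epsilon\|x^\circ_{>l}\|_2+2\epsilon^2\|h'\|_2 .
$$

Since $\|h'\|_2\le\epsilon|u_l'|+\|e\|_2$, it follows that $\|e\|_2\le\|x^\circ_{>l}\|_2+4\epsilon^3|u_l'|$. The integrand of $V$ is thus at least

$$
\frac{\epsilon\sqrt n}{16}|u_l'|-\sqrt n\,\|e\|_2\ge\sqrt n\Big(\frac{\epsilon}{32}|u_l'|-\|x^\circ_{>l}\|_2\Big).
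$$

Because $t_l\|x^\circ_{>l}\|_2\le2/n$, this interval contributes at least

$$
\sqrt n\Big(\frac{\epsilon}{32}\,|\sigma_lw_l-u_l(t_{l-1})|-\frac2n\Big). \tag{S.9}
$$

*Choosing the signs.* Reversing $\sigma_l$ changes $t_{l-1}x^\circ$ by $2/n$ in Euclidean norm. The dual objective is $1/4$-strongly convex, so $u(t_{l-1})$ changes by at most $8/n$. Since $w_l\ge1$, the absolute value in (S.9) averages at least $1-4/n$ over the two values of $\sigma_l$.

The events $\mathcal E$ and $\mathcal G$ do not depend on the signs. Summing (S.9) over $l$ and averaging over all sign vectors shows that some choice has $\mathbb E[\mathbb 1_{\mathcal G}V]\ge n^{3/2}/C$. By (S.2), the same lower bound holds for $\mathbb E[T\mid\mathcal G]$.

Finally, shrink $q$ and apply Lemma 3. The unpenalized D-trace solution is a multiple of $x^\circ$, so $c$, $\mathcal G$ and $T$ are preserved. The two correlation matrices have eigenvalues in $[1/8,5]$, which bounds $\kappa$. ∎
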